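\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MPB}{\mathit{MPB}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Dividing Bads is a Convex Problem:\\ Large Equal-Earnings Markets with Bounded, Monotone-Hazard Disutilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chore market with linear disutilities can have many competitive equilibria, which treat the agents very differently. We give a distributional condition that removes this multiplicity. Suppose that earnings are equal and that the disutility vectors follow a distribution on $[1,\kappa]^m$ with a log-concave survival function. This covers every log-concave distribution on the cube, however correlated, and every product of monotone hazard rate distributions on it. With a continuum of agents, the equilibrium prices are then unique and solve a convex program. With finitely many independently drawn agents, $\tilde O(\kappa^4/\varepsilon^2)$ agents per chore suffice, with high probability, to put \emph{all} equilibrium price vectors within $\ell_1$ distance $\varepsilon$ of this one point. They can then be approximated simultaneously in polynomial time.

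We also show what happens without these hypotheses. With equal earnings and arbitrary rational disutilities, the equilibrium price sets of finite markets are exactly the nonempty finite sets of positive rational price vectors. In continuum exchange markets, every smooth excess demand function occurs, up to a positive factor, on any compact set of positive prices, even when disutilities and endowments are bounded and jointly log-concave.
\end{abstract}

\section{Introduction}

Suppose that $m$ divisible chores must be shared by agents with linear disutilities. The competitive rule posts a payment for each chore, asks every agent to earn the same amount in the way that she minds least, and sets the payments so that all the work gets done. The outcome is envy-free and Pareto optimal~\cite{BMSY17}. For goods, the corresponding prices are unique and come from the Eisenberg--Gale convex program~\cite{EG59}. For chores, neither property holds~\cite{BMSY17,BMSY19}.

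Chaudhury, Garg, McGlaughlin and Mehta~\cite{CGMM20} observed that the choice among equilibria matters. They proved that it is NP-hard to decide whether some equilibrium spares every agent the chores she strongly dislikes. They also asked for simple conditions under which an equilibrium exists and can be found efficiently. Their own conditions guarantee existence, but they allow multiple equilibria and leave the exchange problem PPAD-hard. It is now known that finding any exact equilibrium is CLS-complete, already with fixed (possibly unequal) earnings~\cite{KMN26,LMTYZ26}.

The opening example of~\cite{CGMM20} has two agents, with disutility vectors $(1,L)$ and $(L,1)$. With prices summing to one, its equilibria have $p_1=\frac12$, $\frac1{L+1}$ and $\frac L{L+1}$. In each of the last two, one agent suffers about $L/2$ times as much as in the first. Replicating the agents changes nothing, so a large market is not enough to remove the problem. But suppose that we spread the agents uniformly over the \emph{segment} between the two vectors. For $p_1\in[\frac1{L+1},\frac L{L+1}]$, the fraction that picks the first chore is
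\[
\frac{(L+1)p_1-1}{L-1},
\]
and this equals $p_1$ only at $p_1=\frac12$. The two lopsided equilibria have disappeared. We ask how general this effect is.

\medskip
\noindent\textbf{Question 1.} For which populations does the competitive rule have an essentially unique outcome, given by a convex program?

\medskip
\noindent\textbf{Question 2.} For other populations, does linearity restrict the set of equilibria at all?
\medskip

Our main result is that, with equal earnings and bounded disutilities, a multivariate form of the monotone hazard rate assumption suffices for the first question. It works for any number of chores. For a fixed disutility range and accuracy, it takes effect with a constant number of agents per chore. For the second question, we characterize the equilibrium price sets of finite equal-earnings markets exactly. We also prove a Sonnenschein--Mantel--Debreu theorem for exchange markets with log-concave populations.

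\subsection{Model and Notation}

Let $m\ge2$ and $\Delta=\{p\in\R^m_{>0}:\sum_jp_j=1\}$. An agent has a disutility vector $d\in\R^m_{>0}$ and an endowment $w\in\R^m_{\ge0}$. A \emph{market} is a probability distribution of pairs $(d,w)$ with $\E w=\one$. A \emph{finite market} is the uniform distribution on a list of $n$ agents. All quantities are thus measured per capita.

At prices $p\in\Delta$, an agent must earn $\ip wp$. She does so from her minimum pain per buck chores,
\[
\MPB(d,p)=\operatorname*{argmin}_j d_j/p_j .
\]
She may split her earning among them by any probability vector $x$ supported on $\MPB(d,p)$. Let $Y(p)$ be the set of resulting \emph{share vectors} $y=\E[\ip wp\,x]$. Here $y_j$ is the money earned from chore $j$, and $y_j/p_j-1$ is the \emph{excess work} on it.

The prices $p$ are an \emph{equilibrium} if $p\in Y(p)$. They are a \emph{$(1-\delta)$-equilibrium} if some $y\in Y(p)$ has $y_j\ge(1-\delta)p_j$ for all $j$.

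\paragraph{Equal earnings.} If $w=\one$ for every agent, the market is just a distribution $\mu$ of disutility vectors. An agent's disutility at $p$ is then $D(d,p)=\min_jd_j/p_j$. Writing $\Delta_J$ for the probability vectors supported within $J$, we have the Minkowski sum
\begin{equation}\label{eq:Y}
Y(p)=\sum_{\emptyset\ne J\subseteq[m]}\mu\{d:\MPB(d,p)=J\}\cdot\Delta_J .
\end{equation}
We will work with the reciprocal of the geometric mean of the disutilities,
\[
N(p)=\exp\Big(\E\log\max_j \frac{p_j}{d_j}\Big).
\]
We write $\KL$ for relative entropy and use Pinsker's inequality $\KL(p\|q)\ge\frac12\|p-q\|_1^2$.

\subsection{Technical Overview}

\subsubsection{Populations with a Unique Equilibrium}

Our condition on $\mu$ has a parameter $\kappa>1$.

\medskip
\noindent\textbf{Condition H.} $\mu$ is supported in $[1,\kappa]^m$, and its survival function
\[
S(x)=\mu\{d:d_j\ge x_j\text{ for all }j\}
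\]
is log-concave on $\R^m$.
\medskip

For independent coordinates, this says that each $d_j$ has a monotone hazard rate. The condition also holds for every log-concave distribution on the cube~\cite{Pre73}. Examples are truncated Gaussians with any covariance and uniform distributions on convex sets of any dimension.

\begin{theorem}\label{thm:unique}
An equal-earnings market that satisfies Condition H has exactly one equilibrium $p^*$. The function $N$ is convex, $p^*$ is its minimizer on $\Delta$, and
\begin{equation}\label{eq:growth}
\log N(p)\ \ge\ \log N(p^*)+\tfrac1\kappa\KL(p\|p^*)\qquad\text{for all }p\in\Delta .
\end{equation}
A point within $\ell_1$ distance $\varepsilon$ of $p^*$ can be found from $O(m^2\log(m\kappa/\varepsilon))$ queries, each returning $N(p)$ and one vector of $Y(p)$.
\end{theorem}

Raising the price of a chore has two opposite effects. More agents switch to it, but each of them needs less of it to meet her earning. Multiple equilibria arise because either effect can dominate. We write the first effect as a Dirichlet form on the set of chores and the second as a variance. Condition H then gives a Poincar\'e inequality: the first exceeds the second by a factor of at least $\kappa/(\kappa-1)$. This factor is best possible and does not depend on $m$.

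The theorem extends to the exchange model with refusals of~\cite{CGMM20}, in which agents are barred from some chores. Their Condition 1 says that the agents form groups $A_1,\dots,A_r$, the chores form blocks $B_1,\dots,B_r$, and $A_k$ chooses only among the chores of $B_k$, all of which it accepts. Their Condition 2 requires strong connectivity of the graph with an arc $k\to k'$ whenever $A_k$ owns a positive amount of every chore in $B_{k'}$.

\begin{corollary}\label{cor:refusal}
Suppose that Conditions 1 and 2 hold. Suppose also that, within each group $A_k$, the disutilities for $B_k$ satisfy Condition H and are independent of the endowments. Then the equilibrium is unique, and it is determined by $r$ convex programs and one linear system.
\end{corollary}

\subsubsection{Finite Markets}

A finite sample from $\mu$ does not in general satisfy Condition H, and it may have several equilibria. We show that they nearly coincide.

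\begin{theorem}\label{thm:sample}
There is an absolute constant $C$ with the following property. Let $\mu$ satisfy Condition H with $\kappa\ge2$. Let $\varepsilon,\gamma\in(0,\frac12]$ and $\delta=2^{-15}\varepsilon^2/\kappa^4$. Form an equal-earnings market from independent draws $d^1,\dots,d^n$ from $\mu$, where
\[
n\ \ge\ C\,\frac{\kappa^4}{\varepsilon^2}\Big(m\log\frac\kappa\varepsilon+\log\frac1\gamma\Big).
\]
With probability at least $1-\gamma$, every $(1-\delta)$-equilibrium $p$ of this market satisfies
\[
\|p-p^*\|_1\le\varepsilon\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\frac{|D(d^i,p)-D(d^i,p^*)|}{\max\{D(d^i,p),D(d^i,p^*)\}}\le\varepsilon .
\]
On this event, for rational input, one can compute in time polynomial in the input size and $1/\delta$ a price vector within $\ell_1$ distance $2\varepsilon$ of every exact equilibrium.
\end{theorem}

Since $p^*_j\ge1/(m\kappa)$, using the theorem with $\varepsilon/(m\kappa)$ in place of $\varepsilon$ fixes every price, and hence \emph{every} agent's disutility, up to a factor $1\pm O(\varepsilon)$. The number of agents required is still polynomial. We do not claim an algorithm for an exact equilibrium of the sample.

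To prove the theorem, we attach to each price vector a nonnegative statistic of an agent's choice. Its mean in the population is at most one. If the prices are far from $p^*$ and clear the sampled market, its values in the sample must be noticeably larger. Choices are discontinuous in the prices, so the union bound needs care. We move prices slightly towards $p^*$ before rounding them, which ensures that agents who switch can barely decrease the statistic.

\subsubsection{Equilibrium Sets in General}

Without Condition H, the known facts that the equilibrium set is nonempty, finite and rational are the only restrictions on it.

\begin{theorem}\label{thm:finite}
A set $P\subseteq\Delta$ is the set of equilibria of some finite equal-earnings market on the same $m$ chores, with positive rational disutilities, if and only if $P$ is a nonempty finite set of rational vectors.
\end{theorem}

If disutilities are independent standard exponentials, every price vector is an equilibrium. We perturb this population so that, in a large region of prices, only the points of $P$ remain. The main difficulty is the passage to finitely many agents, which can destroy these equilibria or split them into clusters. We prevent both by adding agents who are indifferent between two chores at points of $P$. We give no bound on the number of agents.

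Finally, the independence assumption in Corollary~\ref{cor:refusal} cannot be replaced by joint log-concavity, even without refusals.

\begin{theorem}\label{thm:smd}
Let $z:\Delta\to\R^m$ be smooth with $\ip p{z(p)}=0$, and let $K\subset\Delta$ be compact. There are $c>0$, $\kappa>1$ and a market with the following properties. The pair $(d,w)$ has a compactly supported log-concave density, $d\in[1,\kappa]^m$, and the excess work equals $c\,z(p)$ for all $p\in K$.
\end{theorem}

\subsection{Further Related Work}

Exact equilibria with chores can be found in polynomial time when the number of agents or chores is fixed~\cite{BS19}, when disutilities are powers of a fixed base~\cite{CGMM22}, or when the disutility matrix has rank two~\cite{KMN26}. With equal earnings and arbitrary disutilities, there are approximation schemes~\cite{BCM22,CGMM22,CKMN24}. These satisfy the equilibrium conditions approximately, but do not bound the distance to an exact equilibrium or the distance between equilibria. Minimizing $N$ is the dual Eisenberg--Gale program of~\cite{CKMN24}, which is nonconvex in general; see also~\cite{TZ25,CKMN25}. We know of no earlier result that derives its convexity from a hazard rate or log-concavity assumption.

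The idea that heterogeneity can regularize demand is due to Hildenbrand~\cite{Hil83} and Grandmont~\cite{Gra92}. Caplin and Nalebuff~\cite{CN91} used log-concave tastes to study price competition. Sandomirskiy and Ushchev~\cite{SU24} aggregate preferences over goods by averaging logarithmic expenditure functions, as we do in defining $N$, and relate linear preferences to random utility models.

Convexity of $N$ alone can also be obtained from convex geometry. Indeed, $N(p)$ is the limit of $(r\int_0^\infty t^{r-1}S(tp)\,dt)^{-1/r}$ as $r\to0$, and these functions are the gauges of Ball's bodies~\cite{Bal88,GZ98}. Uniqueness and concentration require more than convexity, and we prove the stronger inequality directly. The proof uses a variance decomposition of Efron and Johnstone~\cite{EJ90}.

Theorems~\ref{thm:finite} and~\ref{thm:smd} are counterparts, for linear disutilities, of the theorems of Mas-Colell~\cite{Mas77} and of Sonnenschein, Mantel and Debreu~\cite{Son73,Deb74,Man76}, which use nonlinear preferences over goods. We borrow Mantel's device of differentiating Walras' law~\cite{Man76}. Recovering a density from a mixed derivative is standard in discrete choice theory~\cite{McF81}.

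\paragraph{Organization of the Paper.} Section~\ref{sec:unique} proves Theorem~\ref{thm:unique} and Corollary~\ref{cor:refusal}. Section~\ref{sec:sample} proves Theorem~\ref{thm:sample}. Sections~\ref{sec:finite} and~\ref{sec:smd} give the two constructions.

\section{A Sufficiency Condition for the Uniqueness of Equilibrium}\label{sec:unique}

Assume Condition H and equal earnings. Set
\[
\theta=\frac\kappa{\kappa-1},\qquad G(u)=\log N(e^u)=\E\max_j(u_j-\log d_j).
\]
Exponentials, logarithms and powers of vectors are taken coordinatewise. By dominated convergence and~\eqref{eq:Y}, the directional derivative of $G$ is
\begin{equation}\label{eq:dir}
G'(u;\omega)=\max_{y\in Y(p)}\ip y\omega,\qquad\text{where }p\propto e^u .
\end{equation}

\begin{lemma}\label{lem:poincare}
Suppose that $\mu$ has a smooth density on $\R^m$, and let $s=\nabla G(u)$. For every $\omega\in\R^m$,
\[
\omega^T\nabla^2G(u)\,\omega\ \ge\ \theta\,\Var_s(\omega),\qquad\text{where }\Var_s(\omega)=\sum_js_j\omega_j^2-\ip s\omega^2 .
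\]
\end{lemma}

\begin{proof}
Let $p=e^u$. Subscripts on $S$ denote partial derivatives, and $S$ and its derivatives are evaluated at $tp$ unless stated otherwise. We have $S_j\le0$, and $S_{jl}\ge0$ for $j\ne l$.

The function $g_j(t)=-p_jS_j$ is the density of agents who choose chore $j$ with pain per buck $t$. Hence
\[
s_j=\int_0^\infty g_j(t)\,dt=-\int_0^\infty S_j(rp/p_j)\,dr .
\]
For $l\ne j$, differentiating the last expression gives $\partial s_j/\partial u_l=-\int_0^\infty t\,p_jp_lS_{jl}\,dt$. The rows of $\nabla^2G$ sum to zero, so
\begin{equation}\label{eq:hess}
\omega^T\nabla^2G\,\omega=\int_0^\infty tA(t)\,dt,\qquad A(t)=\sum_{j<l}p_jp_lS_{jl}\,(\omega_j-\omega_l)^2\ge0 .
\end{equation}

Put $t_0=1/\max_jp_j$. Then $S(tp)=1$ for $t\le t_0$, and the first zero $t_1$ of $S(tp)$ satisfies $t_1\le\kappa t_0$. Also $\sum_jg_j=-\frac d{dt}S(tp)$. For $t\in[t_0,t_1)$, define
\[
\xi(t)=\frac1{S(tp)}\int_t^\infty\sum_j\omega_jg_j(r)\,dr,\qquad
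V(t)=\int_t^\infty\sum_j(\omega_j-\xi(t))^2g_j(r)\,dr .
\]
Thus $V(t_0)=\Var_s(\omega)$. Write $a_j=\omega_j-\xi(t)$ and $R=\sum_ja_jg_j(t)$. Differentiation gives $\xi'=-R/S$. The derivative of $V$ through $\xi$ vanishes, because $\xi$ is the conditional mean. Therefore
\begin{equation}\label{eq:V}
V'=-\sum_ja_j^2g_j,\qquad V''=-\sum_ja_j^2g_j'-\frac{2R^2}S .
\end{equation}

Now differentiate $S$ at $tp$ in the direction $v=(p_ja_j)_j$. We get $\partial_vS=-R$. The identity $2a_ja_l=a_j^2+a_l^2-(\omega_j-\omega_l)^2$ gives
\[
\partial_v^2S=\sum_{j,l}p_jp_lS_{jl}\,a_ja_l=-\sum_ja_j^2g_j'-A .
\]
Log-concavity says that $\partial_v^2S\le(\partial_vS)^2/S$. Together with~\eqref{eq:V}, this yields $V''\le A-R^2/S\le A$.

The smooth function $S(tp)$ has a minimum at $t_1$, so every $g_j(t_1)$ is zero. Since $\xi$ is bounded, both $V$ and $V'$ tend to zero at $t_1$. Integrating by parts twice,
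\[
\Var_s(\omega)=\int_{t_0}^{t_1}(t-t_0)V''(t)\,dt\le\int_{t_0}^{t_1}(t-t_0)A(t)\,dt\le\Big(1-\frac1\kappa\Big)\int_0^\infty tA(t)\,dt .
\]
The last step uses $t\le\kappa t_0$. The lemma follows from~\eqref{eq:hess}.
\end{proof}

We now remove the smoothness assumption and put the inequality in global form.

\begin{lemma}\label{lem:key}
For all $p,q\in\Delta$ and $y\in Y(p)$,
\begin{equation}\label{eq:key}
\sum_jy_j\Big(\frac{q_j}{p_j}\Big)^\theta\ \le\ \Big(\frac{N(q)}{N(p)}\Big)^\theta .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $M(x)=N(x^{1/\theta})^\theta$ is convex on $\R^m_{>0}$. Suppose that $\mu$ has a smooth density. The second derivative of $M$ at $x$ in the direction $(x_j\omega_j)_j$ is
\[
M(x)\Big(\tfrac1\theta\,\omega^T\nabla^2G\,\omega-\Var_s(\omega)\Big),
\]
with $\nabla^2G$ and $s$ evaluated at $\frac1\theta\log x$. This is nonnegative by Lemma~\ref{lem:poincare}.

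For general $\mu$, add to $d$ an independent vector with a smooth log-concave density supported in $[0,\eta]^m$. The new survival function is a convolution of log-concave functions, so it is log-concave~\cite{Pre73}. The smooth case therefore applies with $\kappa+\eta$ in place of $\kappa$. As $\eta\to0$, the corresponding convex functions converge pointwise to $M$.

Finally, take $\omega_j=(q_j/p_j)^\theta-1$. By~\eqref{eq:dir}, the derivative of $M$ at $p^\theta$ in the direction $q^\theta-p^\theta$ is at least $M(p^\theta)\ip y\omega$. Convexity gives $M(q^\theta)\ge M(p^\theta)(1+\ip y\omega)$, which is~\eqref{eq:key}.
\end{proof}

\begin{remark}
The exponent $\theta$ cannot be increased. Let $m=2$, $d_2=1$ and $d_1=\min(\kappa,1+X/a)$, where $X$ is a standard exponential. At $x=p_1/p_2\in(1,\kappa)$, the ratio of $\omega^T\nabla^2G\,\omega$ to $\Var_s(\omega)$ is $ax/(1-e^{-a(x-1)})$. This tends to $\theta$ as $a\to0$ and $x\to\kappa$.
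\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By~\eqref{eq:key} and Jensen's inequality, $N(q)\ge N(p)\sum_jy_jq_j/p_j$, with equality at $q=p$. Hence $N$ is convex, and $N(p)(y_j/p_j)_j$ is a subgradient at $p$.

Let $p^*$ minimize the continuous function $N$ on the closed simplex. Suppose that $p^*_j=0$. Raising this coordinate to $\max_lp^*_l/\kappa$ leaves $N$ unchanged, and renormalizing then lowers $N$. So $p^*\in\Delta$. The point $\log p^*$ minimizes $G(u)-\log\sum_je^{u_j}$, whence $G'(\log p^*;\omega)\ge\ip{p^*}\omega$ for all $\omega$. By~\eqref{eq:dir} and separation, $p^*\in Y(p^*)$.

Next, let $p^*$ be any equilibrium. Apply~\eqref{eq:key} at $p^*$ with $y=p^*$, and then Jensen's inequality:
\[
\Big(\frac{N(p)}{N(p^*)}\Big)^\theta\ge\sum_jp_j\Big(\frac{p_j}{p_j^*}\Big)^{\theta-1}\ge e^{(\theta-1)\KL(p\|p^*)} .
\]
As $(\theta-1)/\theta=1/\kappa$, this is~\eqref{eq:growth}. Thus every equilibrium is the strict global minimizer of $N$, and there is only one.

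On the simplex, $1/(m\kappa)\le N\le1$. With $O(m^2\log(m\kappa/\varepsilon))$ value and subgradient queries, the ellipsoid method finds $p$ with $N(p)\le N(p^*)+\varepsilon^2/(2m\kappa^2)$. By~\eqref{eq:growth}, $\KL(p\|p^*)\le\varepsilon^2/2$, and so $\|p-p^*\|_1\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refusal}]
Let $p^k$ be the equal-earnings equilibrium of group $A_k$ on $B_k$, with $p^k=1$ if $B_k$ is a single chore. Let $W_{kj}$ be the group's total endowment of chore $j$. At prices $p$ the group must earn $I_k=\sum_jW_{kj}p_j$. By independence, its possible earning vectors are $I_k$ times its equal-earnings share vectors.

So $p$ is an equilibrium exactly when its restriction to each $B_k$ is $I_kp^k$. This amounts to a positive solution of $I=TI$, where $T_{kk'}=\sum_{j\in B_{k'}}W_{kj}p_j^{k'}$. The matrix $T$ is column-stochastic, and it is irreducible by Condition 2. By the Perron--Frobenius theorem, there is exactly one positive solution with $\sum_kI_k=1$.
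\end{proof}

\section{Concentration of Equilibria in Finite Markets}\label{sec:sample}

We keep the notation of Theorem~\ref{thm:sample}, so $1<\theta\le2$. If $j\in\MPB(d,p)$ for some $d\in[1,\kappa]^m$, then $p_l\le\kappa p_j$ for all $l$. Hence $p^*$ and all $(1-\delta)$-equilibria of the sample lie in
\[
\Delta^\kappa=\{p\in\Delta:1/(m\kappa)\le p_j\le\kappa/m\text{ for all }j\}.
\]
We first reduce $\Delta^\kappa$ to a finite set of test prices.

\begin{lemma}\label{lem:net}
There is a set $\mathcal Q\subset\Delta$ with $\log|\mathcal Q|=O(m\log(\kappa/\delta))$ and the following property. For every $p\in\Delta^\kappa$ there is $q\in\mathcal Q$ such that, for all $d$, all $j\in\MPB(d,p)$ and all $l\in\MPB(d,q)$,
\[
p_j^*/p_j\ \le\ e^\delta\,p_l^*/q_l .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=2\log\kappa$ and $h=\delta/(2\Lambda+3)$. Given $p$, put $r_j=\log(p^*_j/p_j)\in[-\Lambda,\Lambda]$. Round $(1-h)r_j$ down to a multiple $r'_j$ of $h^2$, and let $q\in\Delta$ be proportional to $(p^*_je^{-r_j'})_j$. At most $(1+(2\Lambda+1)/h^2)^m$ vectors $q$ arise in this way, and they form $\mathcal Q$.

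If $j\in\MPB(d,p)$ and $l\in\MPB(d,q)$, then $q_l/p_l\ge q_j/p_j$. That is, $r_l-r'_l\ge r_j-r'_j$. Since $r_k-r'_k\in[hr_k,hr_k+h^2]$ for all $k$, we get $r_j\le r_l+h$. Also $|r_k-r'_k|\le h(\Lambda+1)$ for all $k$. Taking the normalization of $q$ into account, $r_l\le\log(p_l^*/q_l)+2h(\Lambda+1)$. Adding the two bounds proves the claim.
\end{proof}

Set $\lambda=1/(256\kappa^3)$ and $\ell(\rho)=\log(1-\lambda+\lambda\rho^\theta)$. The next lemma bounds the average of our statistic from below when the shares equal the prices.

\begin{lemma}\label{lem:signal}
Let $p\in\Delta^\kappa$ and $\rho_j=p_j^*/p_j$. Then $|\ell(\rho_j)|\le1$ for all $j$, and
\[
\sum_jp_j\,\ell(\rho_j)\ \ge\ \frac{\|p-p^*\|_1^2}{2^{10}\kappa^4}.
\]
\end{lemma}

\begin{proof}
Put $f_j=\rho_j^\theta-1$ and $b_j=f_j-\theta(\rho_j-1)$. We have $\rho_j\le\kappa^2$, $\theta-1\ge1/\kappa$ and $\kappa^{\theta-1}\le2$. Taylor's theorem therefore gives
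\[
|f_j|\le8|\rho_j-1|,\qquad b_j\ge\frac{(\rho_j-1)^2}{2\kappa^3}.
\]
It follows that $|\lambda f_j|\le\frac12$, which proves the first assertion, and that $\lambda f_j^2\le b_j/2$. Since $\sum_jp_j\rho_j=1$, we also have $\sum_jp_jb_j=\sum_jp_jf_j$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain $\sum_jp_j\ell(\rho_j)\ge\frac\lambda2\sum_jp_jf_j$. Finally,
\[
\sum_jp_jf_j=\sum_jp_j^*\big(\rho_j^{\theta-1}-1\big)\ge(\theta-1)\KL(p^*\|p)\ge\frac{\|p-p^*\|_1^2}{2\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\emph{Prices.} For $q\in\mathcal Q$, let $F_q(d)=p_l^*/q_l$, where $l$ is the first chore in $\MPB(d,q)$. Lemma~\ref{lem:key} gives $\E F_q^\theta\le(N(p^*)/N(q))^\theta\le1$. By independence, $\E\exp\sum_i\ell(F_q(d^i))\le1$. Markov's inequality and a union bound show that, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:event}
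\frac1n\sum_i\ell(F_q(d^i))\le\frac{\log(2|\mathcal Q|/\gamma)}n\le4\delta\qquad\text{for all }q\in\mathcal Q .
\end{equation}
The last inequality holds when $C$ is large enough.

Assume~\eqref{eq:event}. Let $p$ be a $(1-\delta)$-equilibrium of the sample with share vector $y$, so that $\|y-p\|_1\le2\delta$. Put $\rho_j=p_j^*/p_j$ and take $q$ from Lemma~\ref{lem:net}. Whenever agent $i$ earns from chore $j$, we have $\ell(\rho_j)\le\ell(F_q(d^i))+2\delta$. Averaging over the agents' earnings gives $\sum_jy_j\ell(\rho_j)\le6\delta$. Hence $\sum_jp_j\ell(\rho_j)\le8\delta$, and Lemma~\ref{lem:signal} gives $\|p-p^*\|_1\le\varepsilon/2$.

\emph{Disutilities.} Fix a rule for splitting ties at $p^*$ under which the share vector of $\mu$ is $p^*$. Let $y^*$ be the share vector of the sample under this rule. Apply Hoeffding's inequality to each of the $2^m$ sets of chores. With probability at least $1-\gamma/2$, it gives $\frac12\|y^*-p^*\|_1\le\varepsilon/4$.

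If $j\in\MPB(d,p)$ and $l\in\MPB(d,p^*)$, then $\rho_j\le D(d,p)/D(d,p^*)\le\rho_l$. The agent's term in the theorem is therefore at most $(1-\rho_j)_++(1-1/\rho_l)_+$. The average of these terms is at most
\[
\sum_jy_j(1-\rho_j)_++\sum_ly_l^*(1-1/\rho_l)_+\ \le\ \|p-p^*\|_1+\delta+\varepsilon/4\ \le\ \varepsilon .
\]

\emph{Computation.} We use~\cite[Theorem 1]{CGMM22}. In time polynomial in the input size and $1/\delta$, it finds prices and a complete allocation in which every agent does only $\MPB$ chores and earns between $1-\delta/2$ and $1+\delta/2$. Normalize the prices, and rescale each bundle so that earnings are equal. The resulting shares satisfy $y_j\ge\frac{1-\delta/2}{1+\delta/2}\,p_j\ge(1-\delta)p_j$. So these prices, like every exact equilibrium, are within $\varepsilon$ of $p^*$.
\end{proof}

\section{Equilibrium Sets without the Sufficiency Condition}\label{sec:finite}

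We extend functions on $\Delta$ to $\R^m_{>0}$ homogeneously of degree zero. Let $C_j(p)=\{d:j\in\MPB(d,p)\}$. Both of our constructions use the following lemma.

\begin{lemma}\label{lem:invert}
There is a linear map $g\mapsto h[g]$ from $C_c^\infty(\Delta)$ to $C_c^\infty(\R^m_{>0})$ such that
\[
\int h[g]=0,\qquad\int_{C_j(p)}h[g]=p_j\,\partial_jg(p).
\]
If $g$ is supported in a fixed compact set, then so is $h[g]$, and $\|h[g]\|_{C^2}=O(\|g\|_{C^{m+2}})$.
\end{lemma}

\begin{proof}
Fix a smooth $b$ supported in $[1,2]$ with $\int b(t)\,dt/t=1$. Let $W(x)=-g(x)\,b(\sum_jx_j)$ and $h[g]=(-1)^m\partial_1\cdots\partial_mW$. Then $\int_0^\infty W(tp)\,dt/t=-g(p)$. On $C_j(p)$, write $d_j=tp_j$ and integrate each other coordinate over $[tp_l,\infty)$. The result is $-p_j\int_0^\infty\partial_jW(tp)\,dt=p_j\partial_jg(p)$. The remaining assertions are immediate from the formula for $h[g]$.
\end{proof}

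\paragraph{Coordinates.} Let $P\subset\Delta$ be finite, nonempty and rational, and fix $p^0\in P$. Let $E=\{u\in\R^m:\sum_ju_j=0\}$, with Euclidean norm $|\cdot|$. Define the bijection $\sigma:E\to\Delta$ by $\sigma(u)_j\propto p^0_je^{u_j}$, and put $U=\sigma^{-1}(P)$. Note that $0\in U$. Integrating the derivative of $\sigma$ gives
\begin{equation}\label{eq:sigma}
\ip x{\sigma(u+v)-\sigma(u)}=\sum_{j<l}c_{jl}(x_j-x_l)(v_j-v_l),\qquad c_{jl}=\int_0^1(\sigma_j\sigma_l)(u+tv)\,dt\in(0,1).
\end{equation}

The \emph{type} of an agent is the projection $a\in E$ of $(\log(d_j/p_j^0))_j$. Her $\MPB$ chores at $\sigma(u)$ are those that maximize $u_j-a_j$. We write $Y_\nu(u)$ for the share vectors of a market $\nu$ at $\sigma(u)$. Call a type \emph{rational} if every $e^{a_j-a_l}$ is rational. Call a market \emph{rational} if it consists of finitely many rational types with rational masses. After replicating agents, such a market is a finite market with rational disutilities.

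Let $\osc(u)=\max_ju_j-\min_ju_j$. Choose $R$ with $e^R$ rational and $\osc(u)<R$ on $U$. Let $B=\{u\in E:\osc(u)\le R\}$.

\paragraph{A smooth market.} We first solve the problem on $B$ with a continuum of agents.

\begin{lemma}\label{lem:smooth}
There is a market $\mu_1$ with positive density whose share vector $s(u)$ satisfies
\begin{enumerate}
\item[(a)] $\ip u{s(u)-\sigma(u)}>0$ for $u\in B\setminus U$, and
\item[(b)] $s(u^*+v)-\sigma(u^*+v)=O(|v|^2)$ for $u^*\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=|u|^2$ and $q(u)=\prod_{u^*\in U}|u-u^*|^2$. Let $\pi(t)$ be the monic polynomial whose roots, all simple, are the values $|u^*|^2$. For a large constant $L$, set
\[
g(u)=L\int_0^t\pi(r)^2\,dr+q(u)^2\,\pi(t)\pi'(t).
\]
The first and second derivatives of $g$ vanish on $U$. Write $\dot g=\ip u{\nabla g}$, and define $\dot q$ likewise. For $u\ne0$, the inequality $2|q\dot q\pi\pi'|\le tq^2\pi'^2+\dot q^2\pi^2/t$ gives
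\begin{align*}
\dot g&=2tL\pi^2+2tq^2(\pi'^2+\pi\pi'')+2q\dot q\pi\pi'\\
&\ge t\big[(2L-(\dot q/t)^2)\,\pi^2+q^2(\pi'^2+2\pi\pi'')\big].
\end{align*}
Since $q$ is $t$ times a polynomial, $\dot q/t$ is bounded on $B\setminus\{0\}$. Near the roots of $\pi$ we have $\pi'^2+2\pi\pi''>0$, and away from them $\pi^2$ is bounded below. So $\dot g>0$ on $B\setminus U$ when $L$ is large.

Cut $g$ off smoothly outside a neighborhood of $B$, and view it as a function of prices. The density $e^{-\sum_jd_j}$ has share vector $p$ at every $p\in\Delta$. For small $\alpha>0$, the density $e^{-\sum_jd_j}+\alpha h[g]$ is positive. By Lemma~\ref{lem:invert}, its share vector on $B$ is $\sigma+\alpha\nabla g$.
\end{proof}

\paragraph{Agents that hold the equilibria in place.} The \emph{walls} $\{a:a_j-a_l=u_j^*-u_l^*\}$, for $u^*\in U$ and $j\ne l$, cut $E$ into finitely many open \emph{cells}. All types in a cell $Z$ have the same unique choice $j(Z,u^*)$ at $u^*$. Consider the linear system
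\begin{equation}\label{eq:cells}
\sum_{Z:\,j(Z,u^*)=j}m_Z=\sigma(u^*)_j\qquad(u^*\in U,\ j\in[m]).
\end{equation}
It has rational coefficients and the positive solution $m_Z=\mu_1(Z)$. It therefore has positive rational solutions arbitrarily close to that one. Fix a rational type $a^Z$ in each cell.

\begin{lemma}\label{lem:ties}
There are a rational market $\nu$ and constants $r_0,c_0>0$ such that $\sigma(u^*)\in Y_\nu(u^*)$ for all $u^*\in U$. Moreover, for $u=u^*+v$ with $|v|\le r_0$ and for $y\in Y_\nu(u)$,
\begin{enumerate}
\item[(a)] $\ip u{y-\sigma(u)}\ge0$, and
\item[(b)] if $|y-\sigma(u^*)|<c_0$, then $\ip v{y-\sigma(u^*)}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $u^*\in U$ and each ordered pair $j\ne l$ with $u^*_j\ge u^*_l$, pick a rational type $b(u^*,j,l)$ that lies on only one wall and whose $\MPB$ set at $u^*$ is exactly $\{j,l\}$. This is possible because rational types are dense in that wall. Attach this type to the adjacent cell on the side where $a_j-a_l$ is larger. At any $u'\in U$, there are then two possibilities:
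\begin{itemize}
\item the type's only $\MPB$ chore is the choice of its cell; or
\item it is tied between $j$ and $l$, its cell chooses $l$, and $u'_j-u'_l=u_j^*-u_l^*\ge0$.
\end{itemize}

Take a positive rational solution of~\eqref{eq:cells}. Split each $m_Z$ into positive rational masses on $a^Z$ and on the types attached to $Z$. This defines $\nu$. Let $\beta$ be the smallest of these masses. Giving every agent the choice of her cell shows that $\sigma(u^*)\in Y_\nu(u^*)$.

Choose $r_0\le\beta/2$ so that the closed $r_0$-balls around $U$ are disjoint and interior to $B$. Make it small enough that, on the ball around $u^*$, strict inequalities between coordinates of $u^*$ persist and no type of $\nu$ gains an $\MPB$ chore.

For (a), consider an agent who departs at $u$ from her cell's choice at $u^*$. She moves from some $l$ to some $j$ with $v_j\ge v_l$ and $u_j^*\ge u_l^*$. Thus $u_j\ge u_l$, and her contribution to $\ip u{y-\sigma(u^*)}$ is nonnegative. Let $I$ be the set of pairs $(j,l)$ with $v_j>v_l$ and $u_j>u_l$. For each such pair we have $u_j^*\ge u_l^*$, and the type $b(u^*,j,l)$ does move to $j$. Therefore
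\[
\ip u{y-\sigma(u^*)}\ \ge\ \beta\sum_{(j,l)\in I}(u_j-u_l)\ \ge\ \ip u{\sigma(u)-\sigma(u^*)} .
\]
The second inequality follows from~\eqref{eq:sigma} and $|v_j-v_l|\le\beta$.

For (b), equation~\eqref{eq:Y} shows that $Y_\nu(u)$ is the face of the polytope $Y_\nu(u^*)$ on which $\ip v\cdot$ is largest. There are finitely many faces. Choose $c_0$ so that every face at distance less than $c_0$ from $\sigma(u^*)$ contains $\sigma(u^*)$. Then $y$ and $\sigma(u^*)$ both maximize $\ip v\cdot$.
\end{proof}

\paragraph{Passing to finitely many agents.} Near $U$, uniform approximation of $\mu_1$ is not enough. We also need the one-sided bound in part (c) below.

\begin{lemma}\label{lem:discrete}
For every $\eta>0$ there is a rational market $\mu_2$ such that
\begin{enumerate}
\item[(a)] $Y_{\mu_2}(u^*)=\{\sigma(u^*)\}$ for $u^*\in U$;
\item[(b)] $|y-s(u)|\le\eta$ for all $u$ and all $y\in Y_{\mu_2}(u)$;
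\item[(c)] $\ip v{y-s(u)}\le\eta|v|^2$ for $u=u^*+v$ with $u^*\in U$, $|v|\le r_0$, and $y\in Y_{\mu_2}(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each cell $Z$, choose a compact full-dimensional polytope $Z'$, so that these polytopes together have $\mu_1$-mass at least $1-\eta/4$. Move the mass of $Z\setminus Z'$ to $a^Z$. This changes share vectors by at most $\eta/2$ and preserves~\eqref{eq:cells}. Let $j=j(Z,u^*)$. Before the move, a moved agent chose at $u^*+v$ some chore $l$ with $v_l\ge v_j$. Afterwards she chooses $j$. So (c) holds at this stage with right-hand side zero.

By compactness, there is $\rho\in(0,\frac12)$ such that no agent changes her choice within distance $\rho$ of any $u^*$. Partition each $Z'$ into small pieces, and move the mass of each piece to a nearby rational type in $Z'$. At any price vector, this affects only agents who are close to a tie. Their mass tends to zero uniformly as the pieces shrink, because each $a_j-a_l$ has a uniformly continuous distribution function under $\mu_1$. Then perturb the masses to rational values satisfying~\eqref{eq:cells}. These two steps can be made to change share vectors by at most $\eta\rho$.

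Now (a) and (b) hold. For $|v|\le\rho$, the last two steps leave the share vector equal to $\sigma(u^*)$. For $|v|\ge\rho$, they change $\ip vy$ by at most $\eta\rho|v|\le\eta|v|^2$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Necessity.} A finite equal-earnings market with positive disutilities has an equilibrium~\cite{BMSY17}. At an equilibrium, join each agent to her $\MPB$ chores. Within a connected component of this graph, the disutilities determine all price ratios, and the total price equals the fraction of agents in the component. So the graph determines the prices, and they are rational. There are finitely many such graphs.

\emph{Sufficiency.} By Lemma~\ref{lem:smooth}(a), $\ip u{s(u)-\sigma(u)}$ has a positive lower bound on $B$ outside the open $r_0$-balls around $U$. Inside these balls, Lemma~\ref{lem:ties}(a) applies. Hence, for a small rational $\tau\in(0,1)$,
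\begin{equation}\label{eq:radial}
\ip u{\tau y+(1-\tau)s(u)-\sigma(u)}\ \ge\ \tfrac{1-\tau}2\ip u{s(u)-\sigma(u)}\qquad(u\in B,\ y\in Y_\nu(u)).
\end{equation}
Fix $\tau$ and consider the rational market $\mu_3=\tau\nu+(1-\tau)\mu_2$. Every point of $U$ is an equilibrium of $\mu_3$. We choose $r_1\le r_0$ and $\eta$ so that $B$ contains no others.

Suppose that $u=u^*+v$ is an equilibrium with $0<|v|\le r_1$. Write $\sigma(u)=\tau y+(1-\tau)y'$ with $y\in Y_\nu(u)$ and $y'\in Y_{\mu_2}(u)$. By Lemma~\ref{lem:discrete}(b), $|y-\sigma(u^*)|=O(r_1+\eta)$. When $r_1$ and $\eta$ are small, Lemma~\ref{lem:ties}(b) applies. Using also Lemmas~\ref{lem:discrete}(c) and~\ref{lem:smooth}(b),
\begin{align*}
\ip v{\sigma(u)-\sigma(u^*)}&=(1-\tau)\ip v{y'-\sigma(u^*)}\\
&\le(1-\tau)\ip v{\sigma(u)-\sigma(u^*)}+O(r_1+\eta)\,|v|^2 .
\end{align*}
By~\eqref{eq:sigma}, the left-hand side is at least $c_1|v|^2$ for some $c_1>0$. None of the constants depends on $r_1$ or $\eta$, so this is impossible once both are small enough.

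Fix such an $r_1$ and decrease $\eta$ further. By~\eqref{eq:radial}, Lemma~\ref{lem:discrete}(b) and compactness,
\begin{equation}\label{eq:far}
\ip u{y-\sigma(u)}>0\qquad\text{for all }y\in Y_{\mu_3}(u)
\end{equation}
whenever $u\in B$ is at distance at least $r_1$ from $U$. So the equilibria of $\mu_3$ in $B$ are exactly $U$.

It remains to exclude equilibria outside $B$. Shift each type so that $\min_ja_j=0$, and replace every $a_j$ by $\min(a_j,R)$. The market stays rational. Before this change, an agent's best value $\max_j(u_j-a_j)$ is at least $\min_ju_j$. After it, every altered chore has value at most $\max_ju_j-R$. There are three cases.
\begin{itemize}
\item If $\osc(u)<R$, no $\MPB$ set changes.
\item If $\osc(u)=R$, any new $\MPB$ chore has the largest $u_j$. So~\eqref{eq:far} continues to hold.
\item If $\osc(u)>R$, every agent strictly prefers a chore with the largest $u_j$ to a chore with the smallest $u_j$. The latter is left undone.
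\end{itemize}
The equilibrium set of the final market is therefore $\sigma(U)=P$.
\end{proof}

\section{Exchange Markets with Correlated Endowments}\label{sec:smd}

Suppose that $d$ has a density. Let $F(d)\in\R^m$ be this density multiplied by $\E[w\mid d]$, and call $F$ the \emph{endowment density}. The work done on chore $j$, minus its supply, is
\[
\mathcal Z[F]_j(p)=\frac1{p_j}\int_{C_j(p)}\ip pF-\int F_j .
\]
This expression is linear in $F$ and satisfies $\ip p{\mathcal Z[F](p)}=0$. We allow arbitrary total mass and supply for now, and normalize at the end.

\begin{lemma}\label{lem:flat}
Let $f(d)=\exp(-|d+\one|^2/2)$ on $\R^m_{>0}$.
\begin{enumerate}
\item[(a)] $\mathcal Z[-\nabla f]=0$.
\item[(b)] Suppose that $z\in C_c^\infty(\Delta;\R^m)$ and $\ip p{z(p)}=0$. Then $H[z]=-(h[z_1],\dots,h[z_m])$ satisfies $\int H[z]=0$ and $\mathcal Z[H[z]]=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
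Parametrize $C_j(p)$ by $d=a+tp$, where $a\ge0$, $a_j=0$ and $t>0$. The Jacobian is $p_j$. Integrating over $t$ gives
\[
\frac1{p_j}\int_{C_j(p)}\ip p{-\nabla f}=\int_{a_j=0}f(a)\,da=\int-\partial_jf ,
\]
which is (a). For (b), Lemma~\ref{lem:invert} gives $\mathcal Z[H[z]]_j=-\sum_kp_k\partial_jz_k$. Differentiating $\sum_kp_kz_k=0$ shows that this equals $z_j$.
\end{proof}

Since $-\nabla f=(d+\one)f$, part (a) describes a Gaussian population with endowments $d+\one$ in which every price vector is an equilibrium. Its density is strongly log-concave, so it can absorb the perturbations of part (b).

\begin{proof}[Proof of Theorem~\ref{thm:smd}]
\emph{Truncation.} Let $\zeta$ be the distribution function of a smooth log-concave density supported in $[1,2]$. For large $r$, put
\[
\phi_r(d)=\prod_k\zeta(rd_k)\,\zeta(3-d_k/r).
\]
This function is log-concave, equals one on $[2/r,r]^m$, and vanishes outside $[1/r,2r]^m$. Let $e_r=\mathcal Z[-\phi_r\nabla f]$.

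We claim that $e_r$ and all its derivatives tend to zero uniformly on compact subsets of $\Delta$. The substitution $d_k=p_ka_k$ shows that
\[
p_l\frac\partial{\partial p_l}\int_{C_j(p)}F=\int_{C_j(p)}(1+d_l\partial_l)F .
\]
Apply any fixed product of the operators $d_l\partial_l$ to $(1-\phi_r)\nabla f$. The result tends to zero pointwise, and it is bounded by a polynomial times $f$, uniformly in $r$. The claim follows from dominated convergence and Lemma~\ref{lem:flat}(a).

\emph{Perturbation.} Choose $\chi\in C_c^\infty(\Delta)$ equal to one on $K$, and set $H_r=H[\chi\cdot(z/r-e_r)]$. By Lemma~\ref{lem:invert}, the functions $H_r$ are supported in a fixed compact set and tend to zero in $C^2$. For large $r$, we have $\phi_r=1$ on that set.

Let $\psi$ be the probability density on $[-1,1]^m$ proportional to $e^{-|\xi|^2/2}$, and let $v=\int\xi_1^2\,\psi$. Give the pair $(d,\xi)$ the density
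\[
\phi_r(d)\,f(d)\,\psi(\xi)\Big(1+\frac{\ip\xi{H_r(d)}}{v\,f(d)}\Big),
\]
and set $w=d+\one+\xi$, which is nonnegative. The last factor tends to one in $C^2$, while $\log f+\log\psi$ has Hessian $-I$ on its convex domain. So for large $r$ the density is nonnegative and log-concave. The same is then true of the density of the affine image $(d,w)$, and its support is compact.

Integrating out $\xi$ shows that the endowment density is $-\phi_r\nabla f+H_r$. By Lemma~\ref{lem:flat}(b), work minus supply is $e_r+\chi\cdot(z/r-e_r)$, which equals $z/r$ on $K$.

\emph{Normalization.} All chores have the same supply, by symmetry and because $\int H_r=0$. Scale the total mass and the endowments so that we have a probability distribution with $\E w=\one$. This multiplies the excess work by a positive constant. Finally, multiply all disutilities by $r$. No choice changes, and now $d\in[1,2r^2]^m$.
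\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bal88} K. Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.} 88, 1988.

\bibitem{BMSY17} A. Bogomolnaia, H. Moulin, F. Sandomirskiy, E. Yanovskaia. Competitive division of a mixed manna. \emph{Econometrica} 85, 2017.

\bibitem{BMSY19} A. Bogomolnaia, H. Moulin, F. Sandomirskiy, E. Yanovskaia. Dividing bads under additive utilities. \emph{Social Choice and Welfare} 52, 2019.

\bibitem{BCM22} S. Boodaghians, B. R. Chaudhury, R. Mehta. Polynomial time algorithms to find an approximate competitive equilibrium for chores. \emph{SODA}, 2022.

\bibitem{BS19} S. Br\^anzei, F. Sandomirskiy. Algorithms for competitive division of chores. arXiv:1907.01766.

\bibitem{CN91} A. Caplin, B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59, 1991.

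\bibitem{CGMM20} B. R. Chaudhury, J. Garg, P. McGlaughlin, R. Mehta. Dividing bads is harder than dividing goods: On the complexity of fair and efficient division of chores. arXiv:2008.00285.

\bibitem{CGMM22} B. R. Chaudhury, J. Garg, P. McGlaughlin, R. Mehta. Competitive equilibrium with chores: Combinatorial algorithm and hardness. arXiv:2205.11363.

\bibitem{CKMN24} B. R. Chaudhury, C. Kroer, R. Mehta, T. Nan. Competitive equilibrium for chores: From dual Eisenberg--Gale to a fast, greedy, LP-based algorithm. arXiv:2402.10439.

\bibitem{CKMN25} B. R. Chaudhury, C. Kroer, R. Mehta, T. Nan. T\^atonnement dynamics for Fisher markets with chores. arXiv:2511.21162.

\bibitem{Deb74} G. Debreu. Excess demand functions. \emph{J. Math. Econom.} 1, 1974.

\bibitem{EJ90} B. Efron, I. M. Johnstone. Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 1990.

\bibitem{EG59} E. Eisenberg, D. Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Ann. Math. Statist.} 30, 1959.

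\bibitem{GZ98} R. J. Gardner, G. Zhang. Affine inequalities and radial mean bodies. \emph{Amer. J. Math.} 120, 1998.

\bibitem{Gra92} J.-M. Grandmont. Transformations of the commodity space, behavioral heterogeneity, and the aggregation problem. \emph{J. Econom. Theory} 57, 1992.

\bibitem{Hil83} W. Hildenbrand. On the ``law of demand''. \emph{Econometrica} 51, 1983.

\bibitem{KMN26} C. Kroer, R. Mehta, T. Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556.

\bibitem{LMTYZ26} Q. Liu, S. Ma, Y. Tao, M. Yang, W. Zheng. Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589.

\bibitem{Man76} R. Mantel. Homothetic preferences and community excess demand functions. \emph{J. Econom. Theory} 12, 1976.

\bibitem{Mas77} A. Mas-Colell. On the equilibrium price set of an exchange economy. \emph{J. Math. Econom.} 4, 1977.

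\bibitem{McF81} D. McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press, 1981.

\bibitem{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{SU24} F. Sandomirskiy, P. Ushchev. The geometry of consumer preference aggregation. arXiv:2405.06108.

\bibitem{Son73} H. Sonnenschein. Do Walras' identity and continuity characterize the class of community excess demand functions? \emph{J. Econom. Theory} 6, 1973.

\bibitem{TZ25} Y. Tao, W. Zheng. Fisher meets Lindahl: A unified duality framework for market equilibrium. arXiv:2511.04572.

\end{thebibliography}
\end{document}
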